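# Discrete Approximation of Moment Ambiguity Sets: Uniform Error Bounds and the Sharp Rate for Univariate Power Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete approximation restricts the ambiguity set of a distributionally robust optimization (DRO) problem to distributions on a finite grid. For equality and inequality moment conditions, Liu, Yuan and Zhang bounded the resulting Wasserstein error by the covering radius $\beta_N$ of the grid times a factor that contains a Hoffman constant. We show that on a connected support this constant is at least of order $1/\beta_N$, unless the moment functions are constant on the grid, and we remove it from the estimate. For $L_\psi$-Lipschitz moment functions on a compact set, the error is at most $\beta_N+2\omega(L_\psi\beta_N)$ whenever the discretized set is nonempty. The modulus $\omega$ depends neither on the grid nor on the right-hand side. Under a local linear independence condition, the error vanishes for all fine grids and all right-hand sides feasible on them exactly when every boundary right-hand side determines a unique distribution. When the first $q\ge2$ power moments are prescribed on an interval, we determine the worst error over these right-hand sides up to absolute constants, for every sufficiently fine grid. On $[0,1]$, with both endpoints in the grid, it is of order $\beta_N$ for $q\le4$ and of order $q^{-1}\beta_N^{2/(q-2)}$ for $q\ge5$. The upper bound extends to interval constraints for Chebyshev systems satisfying a determinant condition, and to marginal moments on product grids.

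**AMS subject classifications:** 90C15, 90C31, 90C47, 44A60

**Key words:** Distributionally robust optimization, discrete approximation, Hoffman constant, Wasserstein metric, Chebyshev system.

## 1. Introduction

A decision maker often knows a few moments of an uncertain quantity without knowing its distribution. Distributionally robust optimization (DRO) collects the distributions compatible with this information in an ambiguity set and guards against the worst of them. The model goes back to Scarf [17]; see Delage and Ye [4] for its data-driven form.

When no tractable conic reformulation is available, one may keep only the distributions carried by a finite grid; see Pflug and Wozabal [14] and Xu *et al.* [21]. The inner problem then becomes a linear program. Its accuracy is governed by the distance between the discretized set $\mathcal P_N$ and the original set $\mathcal P$.

Sun and Xu [18] and Zhang *et al.* [22] study perturbations of moment ambiguity sets in the total variation metric, which is too strong for discretization. Liu, Pichler and Xu [11] use the Wasserstein metric. Under a Slater condition they obtain an error proportional to the covering radius $\beta_N$ of the grid, with a factor that deteriorates as the Slater margin shrinks. Chen *et al.* [3] treat two-stage problems, and Tanaka and Toda [19] approximate one fixed distribution on a grid while matching its moments. The work closest to ours is by Liu, Yuan and Zhang [12]. For $q$ equality and inequality conditions with $L_\psi$-Lipschitz moment functions on a compact set $\Xi$, their main result [12, Theorem 3.2] reads

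$$\mathbb H_{\rm W}(\mathcal P_N,\mathcal P)\le(1+\kappa_NqL_\psi\,{\rm Diam}_\Xi)\,\beta_N. \tag{1.1}$$

Here $\kappa_N$ is a Hoffman constant [6, 9] of the discretized system. No Slater condition is assumed, and $\kappa_N$ does not depend on the right-hand side. Such uniformity matters when the moments are estimated from data or depend on the decision.

However, (1.1) gives a rate only if $\kappa_N$ is under control. It is argued in [12] that $\kappa_N$ decreases under refinement. Proposition 3.1 below shows that a valid Hoffman constant must instead grow: if $\Xi$ is connected and the moment functions are not all constant on the grid, the right-hand side of (1.1) exceeds the trivial bound ${\rm Diam}_\Xi$. This paper studies what can be guaranteed uniformly over all right-hand sides with $\mathcal P_N\neq\emptyset$. Our contributions are the following.

- Under the hypotheses of [12, Theorem 3.2], we prove
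$$\mathbb H_{\rm W}(\mathcal P_N,\mathcal P)\le\beta_N+2\omega(L_\psi\beta_N),$$
where $\omega$ is independent of the grid and of the right-hand side (Theorem 3.1). The bound tends to zero if every boundary right-hand side determines a unique distribution. When the moment functions and the constant function are locally linearly independent, this condition is also necessary for convergence along arbitrary grids (Theorem 3.2).

- Our main result, Theorem 3.3, gives the exact order of the error for a class of Chebyshev systems on an interval. Suppose, for instance, that the first $q\ge2$ power moments are prescribed on $[0,1]$. Let $h_2$ be the largest gap between consecutive grid points and $h_1$ the larger distance from an endpoint to the grid. For every sufficiently fine grid, the worst error lies between $\Delta/768$ and $87\Delta$, where
$$\Delta=\frac{h_1^{1/(q-1)}}{q-1}+\frac{h_2^{2/\max\{2,q-2\}}}{\max\{2,q-2\}}.$$
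The upper bound holds for every grid. Thus, for grids containing the endpoints, a uniform linear rate holds up to the fourth moment and fails from the fifth on.

- We transfer these estimates to marginal moment conditions on product grids (Corollary 3.1) and to DRO problems with Lipschitz costs (Theorem 4.1).

Several ingredients are classical. Restoring feasibility by mixing with an interior point is Robinson's idea [16]; see also [11]. Interlacing of measures with equal moments belongs to the theory of Chebyshev systems [7]. Adjacent pairs of grid points occur in Gale's evenness condition [5] and in Prékopa's analysis of the discrete moment problem [15]. Kong and Valiant [8] use Jackson's theorem to bound the Wasserstein distance between distributions with matching moments, and Wu and Yang [20] use polynomial interpolation and clustered atoms for related estimates. Our main new steps are the reduction to pairs of measures that the grid cannot separate (Lemma 3.2) and the sharp estimate for such pairs (Lemma 3.3).

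We use the following notation. The Euclidean norm is $\|\cdot\|$, and $\mathbb B$ is the closed unit ball of $\|\cdot\|_\infty$. We write $\langle\sigma,g\rangle=\int g\,d\sigma$ for a signed measure $\sigma$, and $\delta_\xi$ for the unit mass at $\xi$. For an index set $T$, we put $\psi_T=(\psi_j)_{j\in T}$. Vector inequalities are componentwise.

## 2. Metrics of probability measures

Let $\Xi\subset\mathbb R^s$ be compact, and let $\mathscr P(\Xi)$ be the set of probability measures on $\Xi$.

**Definition 2.1.** Let $\mathscr G$ be the set of 1-Lipschitz functions on $\Xi$. The Wasserstein metric is

$$\mathsf{dl}_{\rm W}(P,Q):=\sup_{g\in\mathscr G}\langle P-Q,g\rangle.$$

The associated Hausdorff distance and diameter are denoted by $\mathbb H_{\rm W}$ and ${\rm diam}_{\rm W}$.

We use some standard facts; see, e.g., [13]. The value $\mathsf{dl}_{\rm W}(P,Q)$ is the least expected distance over all couplings of $P$ and $Q$. It is a norm of $P-Q$, and hence jointly convex. The space $\mathscr P(\Xi)$ is compact in this metric. On the real line, $\mathsf{dl}_{\rm W}$ is the $L^1$ distance between distribution functions.

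A *grid* is a finite set $\Xi^N=\{\xi^1,\dots,\xi^N\}\subset\Xi$. Its covering radius is

$$\beta_N:=\max_{\xi\in\Xi}\min_{1\le i\le N}\|\xi-\xi^i\|.$$

Moving every point to a nearest grid point maps $P\in\mathscr P(\Xi)$ to its Voronoi projection $R\in\mathscr P(\Xi^N)$, and

$$\mathsf{dl}_{\rm W}(P,R)\le\beta_N. \tag{2.1}$$

## 3. Stability of the ambiguity sets

### 3.1. General moment conditions

Let $\psi=(\psi_1,\dots,\psi_q):\Xi\to\mathbb R^q$ have $L_\psi$-Lipschitz components. Put ${\rm E}=\{1,\dots,p\}$ and ${\rm I}=\{p+1,\dots,q\}$, where $0\le p\le q$. We consider

$$\mathcal P(\mu):=\{P\in\mathscr P(\Xi):\langle P,\psi_{\rm E}\rangle=\mu_{\rm E},\ \langle P,\psi_{\rm I}\rangle\le\mu_{\rm I}\},\qquad \mathcal P_N(\mu):=\mathcal P(\mu)\cap\mathscr P(\Xi^N).$$

Let $\mathcal K=\{0_p\}\times\mathbb R_+^{q-p}$. The two ambiguity sets are nonempty exactly when $\mu$ belongs to the closed convex sets

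$$\mathcal M:={\rm conv}\,\psi(\Xi)+\mathcal K,\qquad \mathcal M_N:={\rm conv}\,\psi(\Xi^N)+\mathcal K,$$

respectively. The best error bound that does not depend on the right-hand side is

$$\mathcal E_N:=\sup_{\mu\in\mathcal M_N}\mathbb H_{\rm W}(\mathcal P_N(\mu),\mathcal P(\mu)).$$

The proof of (1.1) rests on the Hoffman inequality

$$\min_{Q\in\mathcal P_N(\mu)}\|R-Q\|_1\le\kappa_N\big(\|\langle R,\psi_{\rm E}\rangle-\mu_{\rm E}\|_1+\|(\langle R,\psi_{\rm I}\rangle-\mu_{\rm I})_+\|_1\big), \tag{3.1}$$

where measures on the grid are identified with their weight vectors. We first explain why another argument is needed.

**Proposition 3.1.** *Suppose that $\Xi$ is connected and some $\psi_j$ is not constant on $\Xi^N$. If (3.1) holds for all $\mu\in\mathcal M_N$ and $R\in\mathscr P(\Xi^N)$, then $\kappa_NqL_\psi\beta_N\ge1$.*

*Proof.* Let $S$ be the set of minimizers of $\psi_j$ on $\Xi^N$. The closed $\beta_N$-neighborhoods of $S$ and $\Xi^N\setminus S$ cover the connected set $\Xi$, so they meet. Hence there are $\xi'\in S$ and $\xi''\in\Xi^N\setminus S$ with $\|\xi'-\xi''\|\le2\beta_N$.

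Take $\mu=\psi(\xi')$ and $R=\delta_{\xi''}$. Every element of $\mathcal P_N(\mu)$ is carried by $S$. Thus (3.1) gives $2\le2\kappa_NqL_\psi\beta_N$. □

The decreasing quantity in [12, Example 3.1] is computed from the moment constraints alone. It leaves out the constraints that make the weights a probability vector.

We replace the Hoffman constant by the size of the ambiguity sets near the boundary of $\mathcal M$. For $t\ge0$, define

$$\mathcal P^t(\nu):=\bigcup_{\mu\in\nu+t\mathbb B}\mathcal P(\mu),\qquad \omega(t):=\sup_{\nu\in\partial\mathcal M}{\rm diam}_{\rm W}\,\mathcal P^t(\nu).$$

The function $\omega$ is nondecreasing and at most ${\rm Diam}_\Xi$. Moreover,

$$\omega(\theta t)\ge\theta\,\omega(t),\qquad 0\le\theta\le1. \tag{3.2}$$

Indeed, for $P_0\in\mathcal P(\nu)$, the map $P\mapsto\theta P+(1-\theta)P_0$ sends $\mathcal P^t(\nu)$ into $\mathcal P^{\theta t}(\nu)$ and multiplies distances by $\theta$.

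**Theorem 3.1.** *Suppose that $\Xi$ is compact and the components of $\psi$ are $L_\psi$-Lipschitz. Then every grid satisfies*

$$\mathcal E_N\le\beta_N+2\,\omega(L_\psi\beta_N). \tag{3.3}$$

*If $\mu\in\mathcal M$ has $\|\cdot\|_\infty$-distance $\rho>L_\psi\beta_N$ from $\partial\mathcal M$, then $\mu\in\mathcal M_N$ and*

$$\mathbb H_{\rm W}(\mathcal P_N(\mu),\mathcal P(\mu))\le\Big(1+\frac{L_\psi\,\omega(2\rho)}{\rho}\Big)\beta_N. \tag{3.4}$$

*Proof.* Put $\eta=L_\psi\beta_N$. If $\eta=0$, the Voronoi projection preserves all moments and the assertions follow from (2.1). So let $\eta>0$. Take $\mu\in\mathcal M$ and a nearest point $\nu\in\partial\mathcal M$, at distance $\rho$.

Suppose first that $\rho>\eta$. By (2.1), $\mu+\rho\mathbb B\subset\mathcal M\subset\mathcal M_N+\eta\mathbb B$. Comparing support functions gives

$$\mu+(\rho-\eta)\mathbb B\subset\mathcal M_N.$$

Let $P\in\mathcal P(\mu)$ have Voronoi projection $R$, and put $e=\langle R-P,\psi\rangle$. Then $\|e\|_\infty\le\eta$ and $R\in\mathcal P_N(\mu+e)$. Choose $Q'\in\mathcal P_N(\mu-(\rho-\eta)e/\eta)$. Then

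$$Q:=(1-\eta/\rho)R+(\eta/\rho)Q'\in\mathcal P_N(\mu).$$

Both $P$ and $Q'$ belong to $\mathcal P^{2\rho}(\nu)$. By convexity and (3.2),

$$\mathsf{dl}_{\rm W}(P,Q)\le\beta_N+\frac\eta\rho\,\omega(2\rho)\le\beta_N+2\omega(\eta).$$

This proves (3.4), and the bound in (3.3) for such $\mu$.

If $\rho\le\eta$ and $\mu\in\mathcal M_N$, then $\emptyset\ne\mathcal P_N(\mu)\subset\mathcal P(\mu)\subset\mathcal P^\eta(\nu)$. The error is therefore at most $\omega(\eta)$. □

Replacing $\omega$ by ${\rm Diam}_\Xi$ in (3.4) gives a Slater type estimate of the kind proved in [11]. The next theorem identifies when the uniform estimate (3.3) tends to zero.

**Theorem 3.2.** *Under the conditions of Theorem 3.1, consider the following statements.*

*(a) $\mathcal P(\nu)$ is a singleton for every $\nu\in\partial\mathcal M$.*

*(b) $\mathcal E_N\to0$ along every sequence of grids with $\beta_N\to0$.*

*(c) For every fixed $\mu$, $\mathbb H_{\rm W}(\mathcal P_N(\mu),\mathcal P(\mu))\to0$ along every sequence of grids with $\beta_N\to0$ and $\mathcal P_N(\mu)\neq\emptyset$.*

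*Then (a) ⇒ (b) ⇒ (c). If $1,\psi_1,\dots,\psi_q$ are linearly independent on every nonempty relatively open subset of $\Xi$, the three statements are equivalent. If (a) holds and $\Xi$ and $\psi$ are semialgebraic, then $\mathcal E_N\le C\beta_N^\alpha$ with $C,\alpha>0$ independent of the grid.*

*Proof.* We first show that $\omega(t)\to\omega(0)$ as $t\downarrow0$. For $j\in{\rm I}$, the $j$-th constraint is vacuous when $\mu_j\ge\max_\Xi\psi_j$. For $t\le1$, replacing $\nu_j$ by $\min\{\nu_j,1+\max_\Xi\psi_j\}$ therefore changes neither $\mathcal P^t(\nu)$ nor membership in $\partial\mathcal M$. So $\nu$ may be restricted to a compact subset of $\partial\mathcal M$.

Let $t_i\downarrow0$ and $P_i,P_i'\in\mathcal P^{t_i}(\nu_i)$. A subsequence converges to some $\nu\in\partial\mathcal M$ and $P,P'\in\mathcal P(\nu)$, which proves the claim. Since (a) means $\omega(0)=0$, (3.3) gives (a) ⇒ (b). Clearly (b) ⇒ (c).

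Now assume the independence condition, and let $\nu\in\partial\mathcal M$ satisfy $D:={\rm diam}_{\rm W}\mathcal P(\nu)>0$. A supporting hyperplane at $\nu$ gives $\lambda\neq0$ with $\lambda_{\rm I}\ge0$ and $g:=\lambda^\top(\psi-\nu)\ge0$ on $\Xi$. Put $T={\rm E}\cup\{j:\lambda_j\ne0\}$. Define $\mu_j=\nu_j$ for $j\in T$ and $\mu_j=\max_\Xi\psi_j$ otherwise. Every $P\in\mathcal P(\mu)$ satisfies

$$0\le\langle P,g\rangle=\sum_{j\in T}\lambda_j(\langle P,\psi_j\rangle-\nu_j)\le0.$$

Hence $P$ is carried by $Z=\{g=0\}$, and

$$\mathcal P(\mu)=\{P\in\mathscr P(\Xi):\langle P,\psi_T\rangle=\nu_T\}\supset\mathcal P(\nu).$$

By Carathéodory's theorem, some $Q\in\mathcal P(\mu)$ has a finite support $S$ whose points have affinely independent images under $\psi_T$. By the independence condition, $\Xi\setminus Z$ is dense in $\Xi$. Thus there are grids with arbitrarily small $\beta_N$ and $\Xi^N\cap Z=S$. For these grids $\mathcal P_N(\mu)=\{Q\}$, and the error is at least $D/2$. So (c) fails.

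Finally, apply Carathéodory's theorem to $(\psi,g)$ for each $g\in\mathscr G$. It shows that measures with at most $q+2$ atoms suffice in the definition of $\omega$. The distance between two such measures is the value of a transport program of fixed size. For semialgebraic data, $\omega$ is therefore semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function that tends to zero as $t\downarrow0$ is $O(t^\alpha)$ for some $\alpha\in(0,1]$; see [2, Chapter 2]. The last assertion follows from (3.3). □

**Example 3.1.** Let $\Xi$ be a convex body in $\mathbb R^s$, $s\ge2$, and prescribe all first and second moments. Take equally spaced points $z_0,\dots,z_3$ on a segment in $\Xi$. The measures $\frac14\delta_{z_0}+\frac34\delta_{z_2}$ and $\frac34\delta_{z_1}+\frac14\delta_{z_3}$ have the same moment vector. It lies in $\partial\mathcal M$, because the square of a nonzero affine function vanishing on the segment has zero expectation. By Theorem 3.2, the error need not tend to zero. In particular, (1.1) cannot hold in general with a factor independent of the grid.

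**Example 3.2.** Let $\Xi$ be the Euclidean unit ball in $\mathbb R^s$, $s\ge2$, and prescribe the mean. For $\|\nu\|=1$ and $P\in\mathcal P^t(\nu)$,

$$\mathbb E_P\|\xi-\nu\|^2\le2\nu^\top(\nu-\mathbb E_P\xi)\le2\sqrt s\,t.$$

Thus (3.3) gives $\mathcal E_N=O(\sqrt{\beta_N})$.

This order is attained. For $0<\beta<1$, let the grid consist of $u_\pm=(1-\beta/2,\pm\sqrt{\beta-\beta^2/4},0,\dots,0)$ and a finite $\beta/2$-net of $\{\xi\in\Xi:\xi_1<1-\beta/2\}$ contained in that set. Then $\beta_N\le\beta$. For $\mu=(u_++u_-)/2$, the only element of $\mathcal P_N(\mu)$ is $(\delta_{u_+}+\delta_{u_-})/2$. Its distance from $\delta_\mu\in\mathcal P(\mu)$ is at least $\sqrt\beta/2$.

### 3.2. Chebyshev type moment conditions

We now determine the error on an interval. Let $\Xi=[a,b]$, $\ell=b-a>0$ and $\xi^1<\dots<\xi^N$.

**Assumption 3.1.** We have $q\ge2$ and $\psi\in C^1[a,b]$. There is $\Lambda\ge1$ with the following property. For every nonempty $T$ with ${\rm E}\subset T\subset\{1,\dots,q\}$ there is $c_T\ne0$ such that, with $n=|T|$,

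$$1\le\frac{\det[\psi_j'(t_i)]_{1\le i\le n,\ j\in T}}{c_T\prod_{i<l}(t_l-t_i)}\le\Lambda\qquad\text{for all } a\le t_1<\dots<t_n\le b. \tag{3.5}$$

For the power moments $\psi_j(\xi)=\xi^j$ with $p\ge q-1$, the determinants are multiples of Vandermonde determinants, so $\Lambda=1$ on every interval. The same holds for the mean–variance set of [12, Example 3.1]. If $a>0$, any subset of the power moments may serve as the equality constraints. The quotient in (3.5) is then a multiple of a Schur polynomial, which has nonnegative coefficients and is homogeneous of degree at most $n(q-n)$ [10, Chapter I]. Hence $\Lambda=(b/a)^{q^2/4}$ is admissible.

We can also allow two-sided constraints. A *box* is a product $B=\prod_{j=1}^qB_j$ of closed intervals, possibly unbounded or degenerate, such that $B_j$ is a single point for $j\in{\rm E}$. Put

$$\mathcal P[B]:=\{P\in\mathscr P(\Xi):\langle P,\psi\rangle\in B\},\qquad\mathcal P_N[B]:=\mathcal P[B]\cap\mathscr P(\Xi^N).$$

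The choice $B=\mu-\mathcal K$ gives $\mathcal P(\mu)$. Define

$$h_1:=\max\{\xi^1-a,\ b-\xi^N\},\qquad h_2:=\max_i(\xi^{i+1}-\xi^i),$$

with $h_2=0$ if $N=1$. Then $\beta_N=\max\{h_1,h_2/2\}$. For $n\ge0$, let

$$\Delta_n:=\sum_{k=1}^2\frac{\ell}{r_{n,k}}\Big(\frac{h_k}\ell\Big)^{k/r_{n,k}},\qquad r_{n,k}:=\max\{k,n-k\}. \tag{3.6}$$

We need three lemmas before the main theorem. The first is a quantitative form of the interlacing property of Chebyshev systems [7].

**Lemma 3.1.** *Let Assumption 3.1 hold, and let ${\rm E}\subset T\subset\{1,\dots,q\}$ with $|T|=n\ge0$.*

*(i) On any nodes $y_0<\dots<y_{n+1}$ in $[a,b]$, the signed measures annihilating $1$ and $\psi_T$ form a line. It is spanned by $P-Q$, where $P$ and $Q$ are probability measures with positive weights on alternate nodes. We call $(P,Q)$, in either order, a $T$-pair. Any $n+1$ distinct points have affinely independent images under $\psi_T$.*

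*(ii) For $j\notin T$, the number $\langle P-Q,\psi_j\rangle$ is nonzero. For given $T$ and $j$, its sign depends only on which measure carries $y_0$.*

*(iii) Let $(P^0,Q^0)$ be the pair on the same nodes for the functions $\xi,\dots,\xi^n$. Then*

$$\Lambda^{-1}\mathsf{dl}_{\rm W}(P^0,Q^0)\le\mathsf{dl}_{\rm W}(P,Q)\le\Lambda\,\mathsf{dl}_{\rm W}(P^0,Q^0).$$

*Proof.* Let $\sigma$ be a signed measure of total mass zero on the nodes. Let $F_i$ be the value of its distribution function on $G_i=(y_i,y_{i+1})$, for $0\le i\le n$. Then

$$\langle\sigma,\psi_j\rangle=-\sum_{i=0}^nF_i\int_{G_i}\psi_j'.$$

Let $D_i$ be the minor of the matrix $[\int_{G_l}\psi_j']_{0\le l\le n,\,j\in T}$ obtained by deleting row $i$, with $D_0=1$ if $n=0$. By multilinearity, $D_i$ is the integral of the determinant in (3.5) over $\prod_{l\ne i}G_l$. So the $D_i$ are nonzero and have a common sign.

By Cramer's rule, $\sigma$ annihilates $\psi_T$ exactly when $(F_i)$ is proportional to $((-1)^iD_i)$. The weights of a nonzero such $\sigma$ are then nonzero and alternate in sign. An affine dependence among $n+1$ points would give, after adding a node, a nonzero annihilating measure with a zero weight. This proves (i).

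The positive part of $\sigma$ has mass $\sum_i|F_i|$. Consequently,

$$\mathsf{dl}_{\rm W}(P,Q)=\frac{\sum_i|D_i|\,(y_{i+1}-y_i)}{\sum_i|D_i|}.$$

By (3.5), up to a common factor, each $|D_i|$ lies between the corresponding minor for the powers and $\Lambda$ times that minor. This gives (iii).

Affine independence for $T\cup\{j\}$ gives $\langle P-Q,\psi_j\rangle\neq0$. The weights depend continuously on the nodes, and the set of increasing tuples is connected. This gives (ii). □

Call a $T$-pair $(P,Q)$ *blocked* if $Q\in\mathscr P(\Xi^N)$ and some atom of $P$ lies in a connected component of $[a,b]\setminus{\rm supp}\,Q$ that contains no grid point. Let $\Gamma_N$ be the supremum of $\mathsf{dl}_{\rm W}(P,Q)$ over all blocked $T$-pairs and all $T\supset{\rm E}$. The next lemma shows that these pairs control the whole error.

**Lemma 3.2.** *Under Assumption 3.1, every box $B$ with $\mathcal P_N[B]\neq\emptyset$ satisfies $\mathbb H_{\rm W}(\mathcal P_N[B],\mathcal P[B])\le\Gamma_N$.*

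*Proof.* Take $P_0\in\mathcal P[B]$ and $Q_0\in\mathcal P_N[B]$. Applying Carathéodory's theorem on the cells of a fine partition shows that $P_0$ is a limit of finitely supported measures with the same moments. So we may assume that $Y={\rm supp}\,P_0$ is finite. After changing the signs of some $\psi_j$ and $B_j$, we may also assume $\langle P_0,\psi\rangle\le\langle Q_0,\psi\rangle$.

*Step 1: reduction to a vertex.* For $P\in\mathscr P(Y)$ and $\mu\in\mathbb R^q$ with $\mu_{\rm E}=\langle P,\psi_{\rm E}\rangle$, put

$$\mathcal Q(P,\mu):=\{Q\in\mathscr P(\Xi^N):\langle P,\psi\rangle\le\langle Q,\psi\rangle\le\mu\}.$$

The pairs $(P,\mu)$ for which this set is nonempty form a polyhedron $\mathcal D$. Its recession cone is $\{0\}\times\mathcal K$, which contains no line. The function

$$\Phi(P,\mu):=\min_{Q\in\mathcal Q(P,\mu)}\mathsf{dl}_{\rm W}(P,Q)$$

is convex on $\mathcal D$ and nonincreasing along recession directions. Hence it is bounded by its largest value at a vertex. Since $\mathcal Q(P_0,\langle Q_0,\psi\rangle)\subset\mathcal P_N[B]$, it suffices to prove $\Phi(P,\mu)\le\Gamma_N$ at every vertex $(P,\mu)$.

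Fix a vertex. Every $Q\in\mathcal Q(P,\mu)$ satisfies $\langle Q,\psi\rangle=\mu$, since otherwise a coordinate of $\mu$ could be moved in both directions within $\mathcal D$. By convexity, we may choose $Q\in\mathcal Q(P,\mu)$ whose support $S$ contains the supports of all other elements. Put

$$T:=\{j:\langle P,\psi_j\rangle=\mu_j\}\supset{\rm E},\qquad n:=|T|.$$

If $\dot P$ and $\dot Q$ are signed measures of total mass zero on ${\rm supp}\,P$ and $S$, respectively, then

$$\langle\dot P-\dot Q,\psi_T\rangle=0\quad\Longrightarrow\quad\dot P=0\ \text{ and }\ \langle\dot Q,\psi\rangle=0. \tag{3.7}$$

Indeed, for small $t>0$, the measures $Q\pm t\dot Q$ show that $(P\pm t\dot P,\ \mu\pm t\langle\dot Q,\psi\rangle)\in\mathcal D$.

*Step 2: either $\Phi(P,\mu)=0$ or $(P,Q)$ is a $T$-pair.* If some $z$ belongs to both supports, apply (3.7) to $\dot P=\delta_z-P$ and $\dot Q=\delta_z-Q$. It gives $P=\delta_z\in\mathcal Q(P,\mu)$, so $\Phi(P,\mu)=0$. Assume from now on that the supports are disjoint.

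We claim that $|S|\le q+1$. Suppose otherwise. Then $\psi_T(S)$ affinely spans $\mathbb R^n$. For $y\in{\rm supp}\,P$, we can therefore apply (3.7) with $\dot P=\delta_y-P$ and a suitable $\dot Q$, which gives $P=\delta_y$. If $n<q$, take $\dot P=0$ and let $\dot Q$ be the difference of a $T$-pair on $n+2$ points of $S$. By Lemma 3.1(ii), this contradicts (3.7).

Thus $n=q$ and $\psi(y)\in{\rm conv}\,\psi(S)$. By Carathéodory's theorem and Lemma 3.1(i), $\delta_y$ is then a member of a $T$-pair on $q+2\ge4$ nodes. This is impossible, because both members of such a pair have at least two atoms. The claim follows.

Let $\sigma$ be any signed measure on ${\rm supp}\,P\cup S$ that annihilates $1$ and $\psi_T$. With $c=\sigma({\rm supp}\,P)$, we can write $\sigma-c(P-Q)=\dot P-\dot Q$ as in (3.7). Then $\dot P=0$ and $\langle\dot Q,\psi\rangle=0$. Since $|S|\le q+1$, affine independence gives $\dot Q=0$. So these signed measures form the line spanned by $P-Q$. By Lemma 3.1(i), there are exactly $n+2$ nodes, and $(P,Q)$ is a $T$-pair.

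*Step 3: this pair is blocked.* Suppose it is not. Move each atom of $P$ to a grid point in the same component of $[a,b]\setminus S$. The order of the nodes is preserved. Let $(P',Q')$ be the $T$-pair on the new nodes with ${\rm supp}\,Q'=S$.

For $j\notin T$ we have $\langle P-Q,\psi_j\rangle<0$, so Lemma 3.1(ii) gives $\langle P'-Q',\psi_j\rangle<0$. Therefore $Q+t(P'-Q')\in\mathcal Q(P,\mu)$ for small $t>0$. Its support is not contained in $S$, which contradicts the choice of $Q$. Hence $\Phi(P,\mu)\le\mathsf{dl}_{\rm W}(P,Q)\le\Gamma_N$. □

A blocked pair has two or three nodes that are close together. We next estimate the effect of this, with no assumption on the remaining nodes.

**Lemma 3.3.** *Let $(P^0,Q^0)$ be the pair for $\xi,\dots,\xi^n$ on nodes $y_0<\dots<y_{n+1}$ in $[a,b]$. Suppose that $k+1$ consecutive nodes lie in an interval of length $h$, where $1\le k\le n+1$. With $r=\max\{k,n-k\}$,*

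$$\mathsf{dl}_{\rm W}(P^0,Q^0)\le\frac{87\,\ell}r\Big(\frac h\ell\Big)^{k/r}.$$

*Proof.* Put $\Omega(\xi)=\prod_i(\xi-y_i)$. The divided difference $g[y_0,\dots,y_{n+1}]=\sum_ig(y_i)/\Omega'(y_i)$ annihilates polynomials of degree at most $n$. As a signed measure it is thus a multiple of $P^0-Q^0$, and the factor is at least $1/|\Omega'(y)|$ in absolute value for every node $y$. Hence

$$|\langle P^0-Q^0,g\rangle|\le|\Omega'(y)|\,\big|g[y_0,\dots,y_{n+1}]\big|. \tag{3.8}$$

Put $d=n+1-r$, so that $0\le d\le k+1$. For $1\le i\le d$, let $\ell_i$ be the least length of a block of $n+3-i$ consecutive nodes. Apply the recursion for divided differences $d$ times, and then the mean value formula for divided differences of order $r$. For $g\in C^r$ this gives

$$\big|g[y_0,\dots,y_{n+1}]\big|\le\frac{2^d}{\ell_1\cdots\ell_d}\,\frac{\|g^{(r)}\|_\infty}{r!}. \tag{3.9}$$

Let $y_m,\dots,y_{m+k}$ be the close nodes, and let $Z$ be the set of the other $n+1-k$ nodes. If $d\ge1$, all the blocks above contain $y_{d-1},\dots,y_{r+1}$. Since $m\le n+1-k\le r+1$ and $m+k\ge d-1$, some close node $y$ belongs to every block. If $d=0$, let $y$ be any close node.

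A block of length $\ell_i$ with $n+3-i$ nodes contains at least $n+2-k-i\ge d+1-i$ points of $Z$. So the $(d+1-i)$-th smallest distance from $y$ to $Z$ is at most $\ell_i$. The remaining $|Z|-d=r-k$ distances are at most $\ell$. Thus

$$|\Omega'(y)|\le h^k\,\ell_1\cdots\ell_d\,\ell^{r-k}.$$

The block lengths cancel when we combine this with (3.8) and (3.9):

$$|\langle P^0-Q^0,g\rangle|\le\frac{2^dh^k\ell^{r-k}}{r!}\,\|g^{(r)}\|_\infty. \tag{3.10}$$

Now take $f\in\mathscr G$ and extend it to $\mathbb R$ by constants. The Jackson kernel

$$\chi(t)=\frac3{8\pi}\Big(\frac{\sin(t/4)}{t/4}\Big)^4$$

is a probability density with second moment $12$, and its Fourier transform is supported in $[-1,1]$. For $\tau>0$, let $g$ be the convolution of $f$ with $\tau\chi(\tau\,\cdot)$. Then $\|f-g\|_\infty\le\sqrt{12}/\tau$. Also, $g'$ is entire of exponential type at most $\tau$ and is bounded by $1$ on $\mathbb R$.

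Bernstein's inequality [1, Chapter 11] states that $\|u'\|_\infty\le\tau\|u\|_\infty$ for every entire function $u$ of exponential type at most $\tau$ that is bounded on $\mathbb R$. Hence $\|g^{(r)}\|_\infty\le\tau^{r-1}$. Choose $\tau$ so that $2^dh^k\ell^{r-k}\tau^r=r!$. By (3.10),

$$|\langle P^0-Q^0,f\rangle|\le\frac{2\sqrt{12}+1}\tau\le\frac{8\cdot2^{d/r}}{(r!)^{1/r}}\,\ell\Big(\frac h\ell\Big)^{k/r}.$$

The assertion follows from $d\le2r$, $(r!)^{1/r}\ge r/e$ and $32e<87$. □

We can now prove the main theorem.

**Theorem 3.3.** *Let Assumption 3.1 hold, and define $\Delta_n$ by (3.6).*

*(i) For every grid and every box $B$ with $\mathcal P_N[B]\ne\emptyset$,*

$$\mathbb H_{\rm W}(\mathcal P_N[B],\mathcal P[B])\le87\,\Lambda\max_{p\le n\le q}\Delta_n.$$

*The maximum equals $\Delta_q$ if $p=q$ or $2\beta_N\le\ell e^{-q}$.*

*(ii) There is $\beta_*>0$, depending only on $\psi$ and $[a,b]$, with the following property. For every grid with $\beta_N\le\beta_*$, some one-point box $B$ satisfies $\mathcal P_N[B]\neq\emptyset$ and*

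$$\mathbb H_{\rm W}(\mathcal P_N[B],\mathcal P[B])\ge\frac{\Delta_q}{768\,\Lambda}.$$

*In particular, if the first $q$ power moments are prescribed by equalities, then $\Delta_q/768\le\mathcal E_N\le87\Delta_q$ for every sufficiently fine grid.*

*Proof.* Part (i). Consider a blocked $T$-pair with $|T|=n$. Let $x$ be an atom of $P$ whose component contains no grid point. If this component lies between two atoms of $Q$, they are adjacent grid points, so three consecutive nodes lie in an interval of length $h_2$. Otherwise the component is $[a,\xi^1)$ or $(\xi^N,b]$, so two consecutive nodes lie in an interval of length $h_1$.

Lemmas 3.1(iii) and 3.3 give $\mathsf{dl}_{\rm W}(P,Q)\le87\Lambda\Delta_n$, and Lemma 3.2 yields the bound. The assertion about the maximum holds because $r\mapsto r^{-1}t^{k/r}$ is nondecreasing for $0<r\le k\log(1/t)$.

Part (ii). Affine changes of variable preserve Assumption 3.1, so we take $[a,b]=[0,1]$ and $\beta_*\le1/8$. We construct at most three one-point boxes and write $H$ for the largest of their errors.

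*Step 1: $H\ge\beta_N/2$.* By Lemma 3.1(i), ${\rm conv}\,\psi(\Xi)$ contains a ball $\langle\bar P,\psi\rangle+2\rho\mathbb B$ with $\rho>0$ and $\bar P\in\mathscr P(\Xi)$. Choose $\beta_*$ so that also $L_\psi\beta_*<\rho$. Let $z$ be at distance $\beta_N$ from the grid, and put $P=(\delta_z+\bar P)/2$. Then $\langle P,\psi\rangle+\rho\mathbb B\subset{\rm conv}\,\psi(\Xi)$.

Theorem 3.1, applied with equalities only, shows that the moments of $P$ are attained on the grid. Testing with the distance function to the grid gives $\mathsf{dl}_{\rm W}(P,Q)\ge\beta_N/2$ for every $Q\in\mathscr P(\Xi^N)$.

It remains to bound each of the two terms of $\Delta_q$ by $384\Lambda H$. Fix $k\in\{1,2\}$. If $q<2k$, then $k=2$ and the term is $h_2/2\le2H$. Otherwise put

$$r=q-k\ge k,\qquad\varepsilon=\frac{h_k^{k/r}}{96\,r},$$

so that the term equals $96\varepsilon$. If $\varepsilon<h_2$, Step 1 gives $96\varepsilon\le192\beta_N\le384H$. So assume $\varepsilon\ge h_2$. We shall prove $H\ge\varepsilon/(2\Lambda)$.

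*Step 2: choice of the nodes.* After a reflection if necessary, we can make the following choices.

- If $k=2$, take adjacent grid points $u<v$ with $v-u=h_2$ and midpoint $x\ge1/2$.
- If $k=1$, take $u=\xi^N$ and $x=1$ with $x-u=h_1$.

In both cases $u\ge3/8$. Put $y_0=\xi^1$. Since $\varepsilon\ge h_2$, we can choose grid points

$$y_i\in[\xi^1+2i\varepsilon,\ \xi^1+(2i+1)\varepsilon],\qquad1\le i\le r.$$

They lie in $[0,5/32]$ and satisfy $\varepsilon\le|y_i-y_l|\le3|i-l|\varepsilon$ for $i\neq l$. Together with the $k+1$ nodes already chosen, they form $q+2$ nodes.

Let $(P,Q)$ be the pair for the whole family $\psi$ on these nodes, with $P$ carrying $x$. Then $P$ also carries $y_r$, and $Q\in\mathscr P(\Xi^N)$. Put $B=\{\langle Q,\psi\rangle\}$, so that $P\in\mathcal P[B]$.

*Step 3: $\mathcal P_N[B]=\{Q\}$.* Let $Z$ consist of ${\rm supp}\,Q$ together with the grid point following each atom $y_i$ of $Q$ with $i\ge1$. If $r$ is even, there are $r/2$ such atoms. If $r$ is odd, there are $(r-1)/2$ of them, and $y_0=\xi^1$ is a further atom of $Q$. In both cases $|Z|=r+k=q$.

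The set $Z$ splits into pairs of adjacent grid points and possibly the single points $\xi^1$ and $\xi^N$. Hence $\prod_{z\in Z}(\xi-z)$ does not change sign on the grid.

Let $g(\xi)$ be the determinant with columns $(1,\psi(\xi))$ and $(1,\psi(z))$, $z\in Z$. By Lemma 3.1(i) and continuity, such determinants have a fixed nonzero sign on increasing tuples. Thus $g$ or $-g$ has the sign of $\prod_{z\in Z}(\xi-z)$ everywhere. Since $g$ is a linear combination of $1$ and the $\psi_j$, every $Q'\in\mathcal P_N[B]$ satisfies $\langle Q',g\rangle=\langle Q,g\rangle=0$. So $Q'$ is carried by $Z$, and affine independence gives $Q'=Q$.

*Step 4: the distance.* Let $(P^0,Q^0)$ be the pair for the powers on the same nodes, with $P^0$ carrying $x$. Let $\Omega$ be the monic polynomial vanishing at the nodes. Since $1\le k\le r$,

$$|\Omega'(y_r)|\le(3r\varepsilon)^r=h_k^k\,32^{-r}\le(h_k/2)^k\,4^{-(r+1)}\le|\Omega'(x)|.$$

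The weights are proportional to $1/|\Omega'|$. Therefore $P^0(\{y_r\})\ge P^0(\{x\})$, which implies $P^0(\{x\})\le1/2$. Every other atom of $P^0$ is at distance at least $\varepsilon$ from ${\rm supp}\,Q^0$. Hence $\mathsf{dl}_{\rm W}(P^0,Q^0)\ge\varepsilon/2$. By Step 3 and Lemma 3.1(iii),

$$H\ge\mathsf{dl}_{\rm W}(P,Q)\ge\frac{\varepsilon}{2\Lambda}.\qquad\square$$

**Example 3.3.** Prescribe the first $q$ power moments on $[0,1]$. As $N\to\infty$, Theorem 3.3 gives the following exact orders for $\mathcal E_N$.

| Grid | $q=2$ | $q=3$ | $q=4$ | $q\ge5$ |
|---|---|---|---|---|
| $\xi^i=(i-1)/(N-1)$ | $N^{-1}$ | $N^{-1}$ | $N^{-1}$ | $q^{-1}N^{-2/(q-2)}$ |
| $\xi^i=(i-\frac12)/N$ | $N^{-1}$ | $N^{-1/2}$ | $N^{-1/3}$ | $q^{-1}N^{-1/(q-1)}$ |

The second grid minimizes $\beta_N$ among all grids with $N$ points, yet its rate is worse for every $q\ge3$. The covering radius alone therefore does not determine the error.

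**Remark 3.1.** The lower bound in Theorem 3.3 uses equality constraints and a moment vector that depends on the grid. It is thus consistent with the linear rate (3.4) at a fixed interior right-hand side. We do not claim that (3.3) has the optimal order for every moment system.

### 3.3. Marginal moment conditions

Let $\Xi=\prod_{i=1}^s[a_i,b_i]$, and let $\Xi^N$ be a product of univariate grids. In this subsection, $\mathsf{dl}_{\rm W}$ is defined with the norm $\|\cdot\|_1$ on $\Xi$. For each $i$, let $\mathcal P^{(i)}$ be a univariate ambiguity set as in Section 3.2, with nonempty discretization $\mathcal P_N^{(i)}$. Let $\mathcal P$ consist of the measures whose $i$-th marginal belongs to $\mathcal P^{(i)}$ for all $i$, and put $\mathcal P_N=\mathcal P\cap\mathscr P(\Xi^N)$.

**Corollary 3.1.** *We have*

$$\mathbb H_{\rm W}(\mathcal P_N,\mathcal P)=\sum_{i=1}^s\mathbb H_{\rm W}(\mathcal P_N^{(i)},\mathcal P^{(i)}).$$

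*Thus, if every coordinate satisfies the conditions of a part of Theorem 3.3, that part holds for $\mathcal P$ with the bounds summed over the coordinates.*

*Proof.* Let $\xi$ have law $P\in\mathcal P$. Couple each marginal optimally with a nearest element of $\mathcal P_N^{(i)}$, and apply the resulting transition kernel to $\xi_i$. The new vector has its law in $\mathcal P_N$, and the transport costs add. This proves the upper bound.

Conversely, the distance between two measures on $\Xi$ is at least the sum of the distances between their marginals. Apply this to a product of marginals that attain the univariate Hausdorff distances. □

## 4. Quantitative stability analysis for DRO problems

Because the preceding bounds are uniform, the moment information may depend on the decision. Let $\mathcal P_x$ be $\mathcal P(\mu(x))$ in the setting of Theorem 3.1, or $\mathcal P[B(x)]$ in the setting of Theorem 3.3. Let $\epsilon_N$ be the upper bound in (3.3) or in Theorem 3.3(i), respectively. Put $\mathcal P_{x,N}=\mathcal P_x\cap\mathscr P(\Xi^N)$ and

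$$v(x):=\max_{P\in\mathcal P_x}\mathbb E_P[f(x,\xi)],\qquad v_N(x):=\max_{P\in\mathcal P_{x,N}}\mathbb E_P[f(x,\xi)].$$

Let $\vartheta$ and $\vartheta_N$ be the infima of $v$ and $v_N$ over a decision set $X$ in a Euclidean space.

**Theorem 4.1.** *Suppose that $\vartheta$ is finite and that, for every $x\in X$, the function $f(x,\cdot)$ is $L_f$-Lipschitz and $\mathcal P_{x,N}\neq\emptyset$.*

*(i) We have $0\le\vartheta-\vartheta_N\le L_f\epsilon_N$. Every minimizer $x_N$ of $v_N$ satisfies $v(x_N)-\vartheta\le L_f\epsilon_N$.*

*(ii) Suppose also that the set $X^*$ of minimizers of $v$ is nonempty and that $v(x)-\vartheta\ge\gamma\,d(x,X^*)$ on $X$ for some $\gamma>0$. Then $d(x_N,X^*)\le L_f\epsilon_N/\gamma$.*

*(iii) If $\mathcal P_x=\mathcal P$ does not depend on $x$, the supremum of $\vartheta-\vartheta_N$ over all such costs $f$ equals $L_f\,\mathbb H_{\rm W}(\mathcal P_N,\mathcal P)$.*

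*Proof.* Since $\mathcal P_{x,N}\subset\mathcal P_x$, Definition 2.1 gives

$$0\le v(x)-v_N(x)\le L_f\,\mathbb H_{\rm W}(\mathcal P_{x,N},\mathcal P_x)\le L_f\epsilon_N.$$

Taking infima proves the first assertion of (i) and the upper bound in (iii). Moreover, $v(x_N)\le\vartheta_N+L_f\epsilon_N\le\vartheta+L_f\epsilon_N$. This completes (i) and implies (ii).

The set $\mathcal P_N$ is convex and compact, and $\mathscr G$ is convex. By the minimax theorem,

$$\mathbb H_{\rm W}(\mathcal P_N,\mathcal P)=\sup_{P\in\mathcal P}\,\sup_{g\in\mathscr G}\,\min_{Q\in\mathcal P_N}\langle P-Q,g\rangle=\sup_{g\in\mathscr G}\Big(\max_{P\in\mathcal P}\langle P,g\rangle-\max_{Q\in\mathcal P_N}\langle Q,g\rangle\Big).$$

The costs $f(x,\xi)=L_f\,g(\xi)$ give the lower bound in (iii). □

By part (iii), the orders in Example 3.3 are also the exact worst-case orders of the error in the optimal value over costs that are 1-Lipschitz in $\xi$.
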